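# A parity law for CoSaMP as an approximate projection in signal space methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal space methods extend compressive sensing to signals that are sparse in a redundant dictionary. They require a subroutine that approximately projects a vector onto a few atoms. For the overcomplete Fourier dictionary, experiments suggest that CoSaMP does this well when the support is clustered, and Gu, Needell and Tu conjectured that it is an approximate projection for such signals. We disprove this conjecture under every stopping rule. We then show that for random clusters in a highly redundant dictionary, the outcome depends on the *parity* of the sparsity level $k$. For large odd $k$ the probability of ever finding the support tends to $\sqrt3/2$, because an initial miss drives the iterates away from the cluster. For large even $k$ the pruned coefficients point back to the cluster, and the probability exceeds $0.994$ after two iterations. We also prove guarantees for random clusters at fixed redundancy and for nonnegative clusters in arbitrary noise.

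## 1 Introduction

Compressive sensing (CS) seeks to recover a signal $x\in\mathbb C^n$ from measurements $y=Ax+e$, where $A$ has far fewer than $n$ rows. The signal is assumed to have the form $x=D\alpha$, where $D\in\mathbb C^{n\times d}$ is a dictionary and $\alpha$ has at most $k$ nonzero entries. When $D$ is orthonormal and $A$ has the restricted isometry property (RIP), both $\ell_1$-minimization [CRT06] and greedy methods such as CoSaMP [NT09] recover $x$ stably.

Many useful dictionaries are redundant [CENR11]. The basic example is the overcomplete discrete Fourier transform (DFT), with entries $n^{-1/2}e^{-2\pi i tj/d}$ and redundancy $\rho=d/n>1$. Its neighboring columns are strongly correlated, and a block of consecutive columns is exponentially ill conditioned [DN15]. Arguments based on incoherence or the RIP therefore say nothing about signals supported on such a block.

## 2 Signal Space Methods

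Signal Space CoSaMP (SSCoSaMP), due to Davenport, Needell and Wakin [DNW13], estimates $x$ rather than $\alpha$. Write $\mathcal P_\Gamma$ for the orthogonal projection onto the span $\mathcal R(D_\Gamma)$ of the columns indexed by $\Gamma$. Each iteration adds $2k$ indices to the current support $\Gamma$ and minimizes $\|y-Aw\|_2$ over the resulting span. It then prunes by setting $\Gamma=\mathcal S_D(w,k)$, and takes $\mathcal P_\Gamma w$ as the new estimate. The analysis [DNW13, GN15] requires, among other things, that the selection rule $\mathcal S_D$ satisfy
$$\|z-\mathcal P_{\mathcal S_D(z,k)}z\|_2\le C\,\|z-x\|_2 \tag{2.1}$$
for all inputs $z$ and all $k$-sparse signals $x$.

In practice $\mathcal S_D$ is a classical CS algorithm applied to $D$. Experiments with the overcomplete DFT [DNW13, GGK+14] show that OMP and $\ell_1$-minimization work for separated supports, whereas CoSaMP (Algorithm 1) works for clustered ones. Gu, Needell and Tu [GNT15] proved guarantees in the separated case. They conjectured that CoSaMP can serve as an approximate projection in the clustered case.

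> **Algorithm 1** (CoSaMP as a selection rule)
>
> **Input:** $D$, $z$, $k$. **Initialize:** $r_0=z$, $\Gamma_0=\varnothing$.
>
> **For** $\ell=1,2,\dots$
> - **Identify:** $\Omega_\ell$ = indices of the $2k$ largest entries of $|D^*r_{\ell-1}|$
> - **Merge:** $T_\ell=\Omega_\ell\cup\Gamma_{\ell-1}$
> - **Update:** $\beta=D_{T_\ell}^\dagger z$
> - **Prune:** $\Gamma_\ell$ = indices of the $k$ largest entries of $|\beta|$, and $r_\ell=z-D_{\Gamma_\ell}\beta_{\Gamma_\ell}$
>
> **Output:** $\Gamma_\ell$, for an $\ell$ chosen by a stopping rule. Ties are broken arbitrarily.

Other work on this dictionary modifies greedy methods to exclude neighboring atoms [DB13, FL12], studies the limits of resolving clusters [DN15, BGY21], or designs new algorithms that need no separation [CKPS16, CCSW26]. The best single cluster can also be found by trying all $d$ positions. The conjecture concerns the unmodified algorithm, which is not told the signal's structure, and we know of no earlier analysis of it on clusters.

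### 2.1 Contribution

We settle the conjecture in the negative and describe what holds in its place.

1. **The conjecture is false.** In the $256\times1024$ dictionary used in [GNT15], there is an open set of noiseless clustered signals whose support CoSaMP never finds (Proposition 3.3). For all $\rho\ge3$ and $k\ge4$, any constant valid in (2.1) for clustered $x$ is at least $\frac12(2\rho/\pi)^{k-3}$ (Theorem 3.4).
2. **Typical behavior obeys a parity law.** This is our main result, Theorem 3.9. Take complex Gaussian coefficients, and let $n,\rho\to\infty$ and then $k\to\infty$. Along odd $k$ the success probability tends to $\sqrt3/2$, however many iterations are allowed. Along even $k$ it exceeds $0.994$. It tends to one along even $k$ if $k$ exceeds the cluster length by any diverging amount.
3. **The observed advantage of CoSaMP is real.** At fixed redundancy, its success probability on long random clusters is asymptotically at least $e^{-0.18\rho}$. That of $\ell_1$-minimization is at most $2^{1-k}$ when $\rho\geq4$ (Theorem 3.10). For nonnegative clusters and $\rho\ge4k$, (2.1) holds with a constant $(C_0\rho)^{k-1}$ (Theorem 3.11).

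## 3 Analytical Justification

Multiplying columns by unimodular constants or reordering rows does not change the sets chosen by Algorithm 1. We may therefore take the atoms to be
$$\phi_j=n^{-1/2}\big(e^{ij\theta\xi}\big)_{\xi\in X_n},\qquad X_n=\Big\{\frac{2a-n+1}{n}:0\le a<n\Big\},\qquad \theta=\frac\pi\rho .$$
Since $\phi_{j+d}=\pm\phi_j$, index sets are understood modulo $d$. The Gram matrix is given by
$$\langle\phi_{j+h},\phi_j\rangle=K_h:=K(\theta h),\qquad K(u)=\frac1n\sum_{\xi\in X_n}\cos u\xi=\frac{\sin u}{n\sin(u/n)}.$$
The function $K$ decreases from $1$ to $0$ on $[0,\pi]$, and $|K|\le\frac12$ on $[\pi,\pi n/2]$. Any $n$ atoms are linearly independent. We assume $n\ge3k$ throughout, so every least-squares problem in Algorithm 1 has a unique solution. Intervals of indices contain only integers.

**Definition 3.1.** A signal $x=D\alpha$ is *clustered* if $S=\operatorname{supp}\alpha$ consists of at most $k$ consecutive indices. CoSaMP *finds* $x$ if, on input $z=x$, we have $S\subseteq\Gamma_\ell$ for some $\ell$.

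By linear independence, the conditions $S\subseteq T_\ell$, $S\subseteq\Gamma_\ell$ and $\mathcal P_{\Gamma_\ell}x=x$ are equivalent. If CoSaMP does not find $x$, then (2.1) fails for every finite $C$ and every stopping rule. The failure passes to the outer algorithm, regardless of the number of measurements.

**Lemma 3.2.** *Suppose that CoSaMP does not find the clustered signal $x$. Let $A$ be injective on every span of $3k$ atoms, and let $y=Ax$. Then SSCoSaMP, with CoSaMP in its prune step, does not converge to $x$.*

*Proof.* The signal $x$ has positive distance from each of the finitely many spaces $\mathcal R(D_\Gamma)$ with $|\Gamma|=k$ and $S\not\subseteq\Gamma$. Convergence would thus force $S\subseteq\Gamma$ in all late iterations. But then the next minimizer is $w=x$, and pruning returns a set that does not contain $S$. ∎

### 3.1 Worst-case clusters

**Proposition 3.3.** *Let $n=256$, $d=1024$ and $k=2$. CoSaMP does not find $x=\phi_1-\phi_0$, nor any sufficiently close signal with the same support.*

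*Proof.* Put $\psi_a=\phi_a-\phi_{1-a}$, so that $x=\psi_1$. The correlation $\langle\psi_a,\phi_j\rangle=K_{j-a}-K_{j+a-1}$ changes sign under $j\mapsto1-j$. The first row of the table gives $T_1=\{-3,-2,3,4\}$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\langle x,\phi_j\rangle$ | 0.100 | 0.264 | 0.337 | 0.300 | 0.180 | 0.032 |
| $\langle r_1,\phi_j\rangle$ | −0.064 | −0.176 | −0.239 | −0.243 | −0.193 | −0.114 |

By symmetry the least-squares fit is $\beta_3\psi_3+\beta_4\psi_4$, where, to five decimals,
$$\begin{pmatrix}1.18007&1.11254\\1.11254&1.12863\end{pmatrix}\begin{pmatrix}\beta_3\\ \beta_4\end{pmatrix}=\begin{pmatrix}0.33651\\0.30011\end{pmatrix}.$$
Thus $\beta_3\approx0.488$ and $\beta_4\approx-0.215$. Hence $\Gamma_1=\{-2,3\}$ and $r_1=\psi_1-\beta_3\psi_3$, which gives the second row.

Both rows have modulus below $0.2$ for $7\le j\le512$. For $j\le24$ this is a direct evaluation, and for larger $j$ it follows from $|K_h|<0.06$ for $22\le h\le1002$. Therefore $T_2=T_1$, and $\Gamma_\ell=\{-2,3\}$ for all $\ell$. All the comparisons are strict, so they persist near $x$. ∎

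The next result covers long clusters. In its example the first identify step selects the entire correct support, so pruning alone causes the failure.

**Theorem 3.4.** *Let $\rho\ge3$, $k\ge4$ and $S=[0,k-1]$. There is an input $z$ such that, for every $\ell\ge1$,*
$$\|z-\mathcal P_{\Gamma_\ell}z\|_2\ \ge\ \frac12\Big(\frac{2\rho}{\pi}\Big)^{k-3}\|z-\mathcal P_Sz\|_2>0 .$$

*Proof.* Identify $\sum c_j\phi_j$ with the polynomial $\sum c_j\zeta^j$ on the nodes $\zeta=e^{i\theta\xi}$, $\xi\in X_n$.

*A nearly null vector.* Let $\Phi$ be the monic polynomial of degree $k$ with least norm. It is real by symmetry. Its zeros satisfy $\operatorname{Re}\zeta\ge\cos\theta\ge\frac12$, since moving any other zero horizontally to the line $\operatorname{Re}\zeta=\cos\theta$ would reduce the norm. (This is Fejér's classical argument.)

Put $m=k-3$ and $\sigma=\sin(\theta/2)$, and let $\mathsf T_m$ be the Chebyshev polynomial. The formula
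$$\Psi(e^{it})=2(i\sigma)^me^{imt/2}\,\mathsf T_m\big(\sin(t/2)/\sigma\big)$$
defines a real monic polynomial of degree $m$. Its zeros lie on the arc $|t|\le\theta$, and $|\Psi|\le2\sigma^m$ there. So $\nu=\Phi\Psi=\sum_j\nu_j\zeta^j$ is monic of degree $M=2k-3$, and
$$\|D\nu\|_2\le2\sigma^m\|\Phi\|_2 .$$
Each real linear or quadratic factor of $\pm\nu(-\zeta)$ dominates $\zeta+\frac12$ or $(\zeta+\frac12)^2$ coefficientwise. Consequently
$$|\nu_{M-j}|\ge\binom Mj2^{-j}\ge\Big(\frac M{2j}\Big)^j>1\qquad(1\le j\le k-3). \tag{3.1}$$

*A vector with monotone correlations.* Choose $\psi$ with $\cos\psi=\cos\theta/\cos(\pi/d)\in(0,1)$, and let $v=\phi_{k-1}-e^{i\psi}\phi_{k-2}$. For $j=k-1+h$ and for $j=k-2-h$,
$$|\langle v,\phi_j\rangle|^2=E_h:=K_h^2+K_{h+1}^2-2K_hK_{h+1}\cos\psi .$$
The three-term recurrence for $\sin\theta h=n\sin(\pi h/d)K_h$ gives
$$K_{h+1}+K_{h-1}-2K_h\cos\psi=-\cot\frac{\pi h}d\,\tan\frac\pi d\,(K_{h+1}-K_{h-1}). \tag{3.2}$$
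As in Sonine's monotonicity argument for Bessel functions, it follows that
$$E_h-E_{h-1}=-\cot\frac{\pi h}d\,\tan\frac\pi d\,(K_{h+1}-K_{h-1})^2\le0\qquad(1\le h\le d/2).$$
Moreover $E_k<E_{k-2}$. Otherwise (3.2) would give $K_k=K_{k-1}\cos\psi$ and $K_{k-1}=K_k\cos\psi$. Both would then vanish, which is impossible because $\sin\theta\ne0$.

*The input.* For large $L$, let
$$z=Lv+2\phi_{k-3}+\sum_{j=k}^{M}\nu_j\phi_j .$$
Every index in $[0,M]$ has larger correlation with $z$ than every index outside $[-1,M+1]$. The latter interval has $2k$ elements, so $[0,M]\subseteq T_1$, and the update returns the displayed coefficients. There are $k+1$ of them, and by (3.1) the smallest is $\nu_M=1$. Thus $\Gamma_1=[k-3,M-1]$ and $r_1=\phi_M$. The next identify step selects $M$, so the same coefficients and the same pruned set recur forever.

Finally, $\|z-\mathcal P_{\Gamma_1}z\|_2=\|\Phi\|_2$, whereas $\|z-\mathcal P_Sz\|_2\le\|D\nu\|_2$. The distance to $\mathcal R(D_S)$ is positive by linear independence, and $\sigma\le\pi/(2\rho)$. ∎

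### 3.2 Random clusters in highly redundant dictionaries

Let $k\ge2$ and $N=2k$, and call $W_g=[g,g+N-1]$ a *window*. The *centroid* of a coefficient vector $\nu$ with nonzero sum is
$$c(\nu)=\operatorname{Re}\frac{\sum_tt\nu_t}{\sum_t\nu_t}.$$
We describe the identify, update and prune steps in turn. The identify step selects the window around the centroid.

**Lemma 3.5.** *Fix $k$, $B\geq1$ and $\eta\in(0,\frac12)$. Let $r=D\nu+e$, where $\nu$ is supported in a window, $m=\sum_t\nu_t\ne0$, $\|\nu\|_1\le B|m|$ and $\|e\|_2\le B\theta^3|m|$. If $\rho\ge\rho_0(k,B,\eta)$, then the $2k$ largest entries of $|D^*r|$ form a window $W_{g'}$ with*
$$\big|g'+k-\tfrac12-c(\nu)\big|\le\tfrac12+\eta .$$

*Proof.* We may assume that $\nu$ is supported in $W_0$ and that $m=1$. Write $p_j=\langle r,\phi_j\rangle$ and $\mu=\min(1,\theta|j|)$ for $|j|\le d/2$. We have $|K(\theta j)|\le1-c_0\mu^2$ for an absolute $c_0>0$, as well as $|K'(\theta j)|\le\mu$ and $|K''|\le1$. Taylor's theorem gives
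$$|p_j|\le1-c_0\mu^2+C\theta\mu+C\theta^2 .$$
On the other hand, $|p_j|\ge1-C\theta^2$ for $j\in W_0$. Hence for small $\theta$ all selected indices satisfy $|j|\le H$, where $H=H(k,B)$.

In this range we use $K(u)=1-\kappa u^2+O(u^4)$, with $\kappa=(1-n^{-2})/6$, to obtain
$$|p_j|=1-\kappa\theta^2\big((j-c(\nu))^2+c_1\big)+O(\theta^3),$$
where $c_1$ does not depend on $j$. So $|p_j|>|p_{j'}|$ whenever $j$ is closer to $c(\nu)$ than $j'$ by at least $\eta$. The selected set is therefore an interval. Comparing each endpoint with the index just beyond the other endpoint locates its center. ∎

For the rest of this subsection, $x=\sum_{t=0}^{s-1}\alpha_t\phi_t$ with $s\le k$. For $g\ge1$ and $0\le j<N$, let $\beta_j^{(g)}$ be the coefficient of $\phi_{g+j}$ in $\mathcal P_{W_g}x$. Let $L_0,\dots,L_{N-1}$ be the Lagrange polynomials for the nodes $0,\dots,N-1$, and put
$$b_j^{(g)}=\sum_t\alpha_tL_j(t-g).$$

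Near the cluster, least squares reduces to polynomial extrapolation, as in the flat limit of kernel interpolation [DF02]. Far from the cluster it is described by Bessel functions. The positive zeros of $J_{N-3/2}$ and $J_{N-1/2}$ are simple and interlace, with the first zero of $J_{N-3/2}$ coming first [Wat44, §15.22]. We can thus fix $u_*>0$ such that
$$J_{N-1/2}>0\ \text{ on }(0,u_*],\qquad J_{N-3/2}(u_*)<0. \tag{3.3}$$

**Lemma 3.6.** *Fix $k$ and $\alpha$ with $\sum_t\alpha_t\ne0$, and let $n,\rho\to\infty$.*

*(a) Uniformly in $g\ge1$, we have $\|x-\mathcal P_{W_g}x\|_2=O((g\theta)^N)$ and $\beta_j^{(g)}=b_j^{(g)}+O(\theta g^N)$.*

*(b) Fix $u_0\in(0,u_*)$. Uniformly for $u=g\theta\in[u_0,u_*]$,*
$$\beta_j^{(g)}=\Lambda(-1)^j\binom{N-1}j\left(1-\frac{\theta\,(j-k+\frac12)}{2N-1}\,\frac{J_{N-3/2}(u)}{J_{N-1/2}(u)}+o(\theta)\right),$$
*where $\Lambda$ does not depend on $j$ and $|\Lambda|\asymp\theta^{1-N}$.*

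*Proof.* View vectors as functions on $X_n$ with normalized counting measure. After division by $e^{i(g+k-1/2)\theta\xi}$, the space $\mathcal R(D_{W_g})$ has the basis
$$h_r(\xi)=\Big(\frac2\theta\sin\frac{\theta\xi}2\Big)^r\cos^{N-1-r}\frac{\theta\xi}2,\qquad0\le r<N.$$
The atom coefficients of $\sum_ra_rh_r$ are given by
$$\sum_j\beta_j\zeta^j=\sum_ra_r(i\theta)^{-r}(\zeta-1)^r\Big(\frac{\zeta+1}2\Big)^{N-1-r}. \tag{3.4}$$
Since $h_r\to\xi^r$ uniformly, the Gram matrix of the $h_r$ tends to the invertible Gram matrix of the monomials on $[-1,1]$. Hence
$$\|D_{W_g}^\dagger\|=O(\theta^{1-N}). \tag{3.5}$$

Lagrange interpolation reproduces polynomials of degree below $N$. The function
$$\sum_t\alpha_te^{i(t-g)\theta\xi}-\sum_jb^{(g)}_je^{ij\theta\xi}$$
therefore vanishes to order $N$ at $\xi=0$. Its $N$th derivative is $O((g\theta)^N)$, because $b_j^{(g)}=O(g^{N-1})$. This and (3.5) prove (a).

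For (b), the divided signal is $e^{-iu\xi}\big(\sum_t\alpha_t+O(\theta)\big)$. Up to $o(1)$, its least-squares coefficients $a_r$ are $\sum_t\alpha_t$ times the monomial coefficients of the first $N$ terms of the Legendre expansion
$$e^{-iu\xi}=\sqrt{\frac\pi{2u}}\sum_{r\ge0}(2r+1)(-i)^rJ_{r+1/2}(u)P_r(\xi).$$
The polynomial $P_r$ has the parity of $r$ and leading coefficient $(2r-1)!!/r!$. By (3.3), $|a_{N-1}|\asymp1$, and
$$\frac{ia_{N-2}}{a_{N-1}}=-\frac{N-1}{2N-1}\,\frac{J_{N-3/2}(u)}{J_{N-1/2}(u)}+o(1).$$
The coefficient of $\zeta^j$ in $(\zeta-1)^{N-2}(\zeta+1)/2$ is $(j-k+\frac12)/(N-1)$ times its coefficient in $(\zeta-1)^{N-1}$. The terms of (3.4) with $r\le N-3$ have relative size $O(\theta^2)$. This proves (b). ∎

For random coefficients, the extrapolation is dominated by the end of the cluster farthest from the window. We need this for all windows simultaneously. Put
$$Q(v)=\frac{v(v+1)\cdots(v+N-1)}{(N-1)!},$$
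and consider coefficients of the form
$$\Lambda\,(-1)^j\binom{N-1}j\frac{1+\delta_j}{g+j},\qquad0\le j<N,\quad\Lambda\neq0. \tag{3.6}$$

**Lemma 3.7.** *Fix $\varepsilon\in(0,1)$, and let the $\alpha_t$ be independent standard complex Gaussians. With probability tending to one as $k\to\infty$, uniformly in $s\le k$, every vector $b^{(g)}$ with $g\ge\varepsilon k$ has the form (3.6) with $|\Lambda|\ge Q(g)/k$ and $\max_j|\delta_j|\le k^{-1/6}$.*

*Proof.* For $v\ge1$ we have
$$L_j(-v)=(-1)^j\binom{N-1}j\frac{Q(v)}{v+j}. \tag{3.7}$$
Let $w_g(t)=Q(g-t)/Q(g)$ for $0\le t<\min(g,s)$, and $w_g(t)=0$ otherwise. With $\alpha_t=0$ for $t\ge s$,
$$b_j^{(g)}=(-1)^j\binom{N-1}j\frac{Q(g)}{g+j}\,(A_g+E_{g,j})+\alpha_{g+j},$$
where
$$A_g=\sum_t\alpha_tw_g(t),\qquad E_{g,j}=\sum_{t<g}\frac{t\,\alpha_tw_g(t)}{g+j-t}.$$
Put $\sigma_g=\|w_g\|_2\ge1$. We may assume that $\max_t|\alpha_t|\le\log k$.

*Upper bound on $E_{g,j}$.* For $1\le t<\min(g,s)$,
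$$\frac{w_g(t)}{w_g(t-1)}=\frac{g-t}{g-t+N}\le q:=\frac g{g+N},\qquad\text{and so}\qquad\frac{w_g(t)}{g+j-t}\le\frac{w_g(t-1)}{g+k}.$$
The probability weights $w_g(t)^2/\sigma_g^2$ are stochastically dominated by a geometric law with ratio $q^2$. Hence
$$\mathbb E|E_{g,j}|^2\le\frac{\sum_t(t+1)^2w_g(t)^2}{(g+k)^2}\le\frac{\sigma_g^2}{(g+k)^2(1-q)^2}\le\frac{\sigma_g^2}{k^2}.$$
By a union bound, with probability tending to one, $|E_{g,j}|\le\sigma_g(\log k)/k$ for all $j$ and all $g\le k^5$. For $g>k^5$ the same bound follows from the triangle inequality.

*Lower bound on $A_g$.* Each $w_g(t)$ is nondecreasing in $g$, and $1\le\|w_g\|_1\le k$. Divide the values of $g$ into $O(k^{3/2}\log k)$ classes, in each of which $\|w_g\|_1$ varies by a factor of at most $1+k^{-3/2}$. If $g_0$ is the least member of the class of $g$, then
$$\|w_g-w_{g_0}\|_1\le k^{-3/2}\|w_{g_0}\|_1\le\sigma_{g_0}/k.$$
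Thus $|A_g-A_{g_0}|\le\sigma_{g_0}(\log k)/k$ and $\sigma_g\le(1+1/k)\sigma_{g_0}$. Also
$$\mathbb P\big(|A_{g_0}|\le2k^{-4/5}\sigma_{g_0}\big)\le4k^{-8/5}.$$
A union bound over the classes shows that, with probability tending to one, $|A_g|\ge k^{-4/5}\sigma_g$ for all $g$.

Take $\Lambda=Q(g)A_g$. Then $|E_{g,j}/A_g|\le k^{-1/5}\log k$. The term $\alpha_{g+j}$ occurs only when $g<k$. It is negligible, because then $Q(g)/(g+j)\ge\binom{g+N-2}{g-1}\ge2^{\varepsilon k-1}$. ∎

Parity enters through the prune step.

**Lemma 3.8.** *Fix $\varepsilon\in(0,1)$. Suppose that the coefficients on $W_g$ have the form (3.6), with $\gamma=g/k\ge\varepsilon$ and $\max_j|\delta_j|\le2k^{-1/6}$. Put $a=\lceil k/2\rceil-1$ and $a'=N-1-a$. The following hold for large $k$, uniformly in $g$.*

*(a) If $k$ is even, pruning keeps exactly the positions $a<j<a'$.*

*(b) If $k$ is odd, pruning keeps these positions and one of $a,a'$. It keeps $a$ if $\gamma\le2$. The discarded part $\nu$ satisfies $\|\nu\|_1\le3|\sum_t\nu_t|$, and*
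$$c(\nu)-(g+k)=\begin{cases}\dfrac{\gamma}{4\gamma+3}\,k+o(k)&\text{if $a$ is kept},\\[2mm]-\dfrac k4+o(k)&\text{if $a'$ is kept}.\end{cases}$$

*Proof.* Let $\mu_j=\binom{N-1}j/(g+j)$. The ratio
$$\frac{\mu_{j+1}}{\mu_j}=\frac{N-1-j}{g+j+1}\cdot\frac{g+j}{j+1}$$
decreases in $j$. It equals $3+o(1)$ for $j=a+O(1)$, and $\frac13+o(1)$ for $j=a'+O(1)$.

Put $R=(2\gamma+3)/(2\gamma+1)$. This number lies in $(1,3)$ and is bounded away from $3$. In units of $|\Lambda|\mu_{a'}$ and up to $o(1)$, the magnitudes are as follows.

| position | $a-1$ | $a$ | $a+1$ | $a'-1$ | $a'$ | $a'+1$ |
|---|---|---|---|---|---|---|
| magnitude | $R/3$ | $R$ | $3R$ | $3$ | $1$ | $1/3$ |

Since $\mu_j$ is unimodal, the positions strictly between $a$ and $a'$ carry the largest coefficients, followed by $a$ and $a'$. There are $k$ inner positions when $k$ is even, and $k-1$ when $k$ is odd. In the odd case $a'$ can be kept only if $R=1+o(1)$, which excludes $\gamma\le2$.

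The discarded part consists of two alternating tails. Each has sum $\frac34+o(1)$ times its first term, and $\ell_1$ norm $\frac32+o(1)$ times that term's modulus. Its first moment about its first position is $O(1)$ times that term.

The two first terms are $k+1$ positions apart, so they have the same sign when $k$ is odd. The centroid is then, up to $o(k)$, an average of $g+k/2$ and $g+3k/2$. The weights are in the ratio $R/3:1$ if $a$ is kept, and $1:1/3$ if $a'$ is kept. This gives the formula. ∎

#### 3.2.1 The parity law

We can now prove the main result.

**Theorem 3.9.** *Let $x=\sum_{t=0}^{s-1}\alpha_t\phi_t$, where $s\le k$ and the $\alpha_t$ are independent standard complex Gaussians. Let $p(k,s)$ be any limit point, as $n,\rho\to\infty$, of the probability that CoSaMP with sparsity $k$ finds $x$. Let $k\to\infty$ with $s/k\to\lambda\in(0,1]$.*

*(a) Along odd $k$,*
$$p(k,s)\longrightarrow\Big(1+\frac{\lambda^2}{3(2-\lambda)^2}\Big)^{-1/2}.$$
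*This is also the limiting probability of success in the first iteration. For $s=k$ it equals $\sqrt3/2$.*

*(b) Along even $k$, we have $\liminf p(k,s)>0.994$, and $p(k,s)\to1$ if $k-s\to\infty$. Both statements hold when only two iterations are allowed.*

*Proof.* Let $Z$ be the real part of the ratio of two independent standard complex Gaussians. The ratio has density $\pi^{-1}(1+|w|^2)^{-2}$, so
$$\mathbb P(|Z|\le\tau)=\frac\tau{\sqrt{1+\tau^2}}. \tag{3.8}$$

**The first iteration.** The sums $\sum_t\alpha_t$ and $\sum_t(t-\frac{s-1}2)\alpha_t$ are independent. We can therefore write
$$c(\alpha)=\frac{s-1}2+\sqrt{\frac{s^2-1}{12}}\;Z .$$
By Lemma 3.5, for almost every $\alpha$ and all large $\rho$ we have $T_1=W_{g_1}$, where $g_1=\lfloor c(\alpha)\rfloor-k+1$. This window contains $S=[0,s-1]$ exactly when $|c(\alpha)-\frac{s-1}2|<k-\frac{s-1}2$. By (3.8), the probability of this event tends to the limit in (a).

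By reflection, it remains to consider a miss to the right, that is, $g_1\ge1$. The ratio $g_1/k$ converges in law to
$$\gamma=\frac\lambda2+\frac{\lambda Z}{\sqrt{12}}-1.$$
We may assume that $\varepsilon\le g_1/k\le1/\varepsilon$ and that the event of Lemma 3.7 holds. The probability discarded tends to zero as $k\to\infty$ and then $\varepsilon\to0$.

In both cases below we fix a large $k$ and such an $\alpha$, and determine what happens for all sufficiently large $n$ and $\rho$. Fatou's lemma then transfers the conclusions to $p(k,s)$.

**Odd $k$.** Let $G=\lfloor u_*/\theta\rfloor$. We claim that every $T_\ell$ is a window $W_g$ with $\varepsilon k\le g\le G$. For large $n$ no such window contains the index $0$ modulo $d$, so the claim proves (a).

First we check the hypothesis of Lemma 3.8 throughout this range. Lemma 3.7 gives $|b^{(g)}_j|\ge c\,g^{N-1}$, with $c>0$ independent of $g$. By Lemma 3.6(a), there is a $u_0>0$ such that $\beta^{(g)}$ has the required form whenever $g\theta\le u_0$. For $u_0\le g\theta\le u_*$ it has this form by Lemma 3.6(b), because $g/(g+j)\to1$. In both ranges $|\beta_j^{(g)}|\asymp g^{N-1}$.

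Suppose that $T_\ell=W_g$ with $\varepsilon k\le g\le G$, and let $\nu$ be the discarded part. Then
$$r_\ell=D\nu+(x-\mathcal P_{W_g}x).$$
By Lemmas 3.6(a) and 3.8(b), the last term has norm $O(\theta^{N-1})|\sum_t\nu_t|$. So Lemma 3.5 applies, with $B$ independent of $g$.

It follows that $\Omega_{\ell+1}=W_{g'}$, where $g'-g$ is the displacement in Lemma 3.8(b) up to $O(1)$. In particular $|g'-g|\le k/3$. Hence $\Gamma_\ell\subseteq W_{g'}$ and $T_{\ell+1}=W_{g'}$. There are three cases.

- If $g\le2k$, then $a$ is kept and $g'>g$.
- If $g\ge G-k$, then (3.3) and Lemma 3.6(b) give $|\beta^{(g)}_{a'}|>|\beta^{(g)}_a|$. So $a'$ is kept and $g'<g$.
- Otherwise, a step of length at most $k/3$ cannot leave $[\varepsilon k,G]$.

In each case $g'\in[\varepsilon k,G]$, and the claim follows by induction.

**Even $k$.** Write $g=g_1$. By Lemma 3.8(a),
$$\Gamma_1=[g+k/2,\ g+3k/2-1].$$
The set $O$ of discarded positions is symmetric in $[0,N-1]$. The polynomial
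$$V(y)=\sum_{j\in O}L_j(y-g)$$
is therefore even about the center of $W_g$. Since $N-1$ is odd, $\deg V\le N-2$. Thus $yV(y)$ equals its own Lagrange interpolant:
$$yV(y)=\sum_{j\in O}(g+j)L_j(y-g).$$
As $n,\rho\to\infty$ we have $\beta^{(g)}\to b^{(g)}$, so the centroid of the discarded part tends to
$$c_2=\operatorname{Re}\frac{\sum_tt\,V(t)\alpha_t}{\sum_tV(t)\alpha_t}. \tag{3.9}$$
This is a weighted centroid of the *true* cluster.

To find the weights, use (3.7) to write $V(t)=Q(g-t)H(g-t)$ for $t<g$, where
$$H(v)=\sum_{j\in O}(-1)^j\binom{N-1}j\frac1{v+j}.$$
Sum the two tails as in Lemma 3.8. For $v/k$ in a compact subset of $(0,\infty)$, this gives
$$H(v)=\frac34(-1)^a\binom{N-1}a\Big(\frac1{v+k/2}-\frac1{v+3k/2}+o(1/k)\Big).$$
For every $v\ge1$ we also have $|H(v)|\le N^{-1}\sum_{j\in O}\binom N{j+1}\le C\binom{N-1}a/k$. For $g\le t<s$ we have $V(t)\in\{0,1\}$, whereas $|V(0)|\ge c\,2^{\varepsilon k}$. Consequently, when $g/k\to\gamma$,
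$$\frac{V(t)}{V(0)}\longrightarrow q^t,\qquad q=\frac\gamma{\gamma+2},$$
and these ratios are dominated by a summable geometric sequence depending only on $\varepsilon$.

In particular, $c_2$ is almost surely well defined and not an integer. Lemma 3.5 gives
$$\Omega_2=\big[\lfloor c_2\rfloor-k+1,\ \lfloor c_2\rfloor+k\big].$$

As $k\to\infty$, any fixed number of the $\alpha_t$ become independent of the two normalized sums that define $Z$. The probability weights proportional to $q^{2t}$ have mean $q^2/(1-q^2)$ and standard deviation $q/(1-q^2)$. So (3.9) converges in law, jointly with $g/k$, to
$$\frac{q^2+qZ'}{1-q^2},$$
where $Z'$ is an independent copy of $Z$. Thus $c_2$ is bounded in probability. If $k-s\to\infty$, then $S\subseteq\Omega_2$ with probability tending to one.

After passing to a subsequence, the remaining case is that $k-s$ is bounded, so $\lambda=1$. Then $\Omega_2$ can miss only a bounded number of elements at the right end of $S$. It misses none if $c_2>-1$. If $\gamma<\frac12$, any such elements lie in $\Gamma_1$, and hence in $T_2$.

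In the limit, failure therefore requires both $Z\ge\sqrt{12}$ and $Z'\le-1/q<-1$. Including misses to the left, (3.8) bounds its probability by
$$\Big(1-\sqrt{\tfrac{12}{13}}\Big)\cdot\frac12\Big(1-\frac1{\sqrt2}\Big)<0.0058 .$$
This proves (b). ∎

### 3.3 Random clusters at fixed redundancy

We next keep $\rho$ fixed, as in the experiments, and compare CoSaMP with $\ell_1$-minimization.

**Theorem 3.10.** *Fix $\rho>1$. Let $x=\sum_{t=0}^{k-1}\alpha_t\phi_t$ have independent standard complex Gaussian coefficients. As $k\to\infty$ with $k/n\to0$,*
$$\liminf\ \mathbb P(\text{CoSaMP finds $x$ in one iteration})\ge e^{-0.18\rho}.$$
*If $\rho\ge4$, then for every $k$ the probability that $\alpha$ minimizes $\|\beta\|_1$ subject to $D\beta=x$ is at most $2^{1-k}$.*

*Proof.* Let $S=[0,k-1]$ and $p_j=\langle x,\phi_j\rangle=\sum_{t\in S}\alpha_tK_{j-t}$. Let $F$ be the set of indices at cyclic distance more than $k/3$ from $S$, and put
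$$\Xi=\frac k\rho\min_{t\in S}|p_t|^2,\qquad Y=\Big(3k\sum_{j\in F}|p_j|^4\Big)^{1/2}.$$
The set $\Omega_1$ contains at least $k/3$ elements of $F$. If it omits an element of $S$, then $Y\ge\rho\,\Xi$. So it suffices to bound $\mathbb P(\Xi>Y/\rho)$ from below.

We use the bound $|K_h|\le\rho/(2|h|)$ for $0<|h|\le d/2$, and the fact that $\sin^2\theta h$ has mean $\frac12$. At distance $uk$ from $S$,
$$\mathbb E|p_j|^2\sim\frac{\rho^2}{2\pi^2k\,u(1+u)}.$$
Since $\mathbb E|p_j|^4=2(\mathbb E|p_j|^2)^2$, dominated convergence gives
$$\mathbb EY^2\to\frac{3\rho^4}{\pi^4}\int_{1/3}^\infty\frac{du}{u^2(1+u)^2}=\frac{3\rho^4}{\pi^4}\Big(\frac{15}4-4\log2\Big)<(0.18\rho^2)^2. \tag{3.10}$$

We claim that $\Xi$ is asymptotically a standard exponential variable independent of $Y$. Fix $v>0$ and let $B_t=\{|p_t|^2\le v\rho/k\}$. Since $\mathbb E|p_t|^2\ge1$ on $S$, the indices within $\sqrt k$ of the ends of $S$ contribute probability $o(1)$. For the other indices, $DD^*=\rho I$ shows that the covariance of $p_t$ and $p_{t'}$ is $\rho K_{t-t'}+o(1)$, uniformly.

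Fix $r$. The Gram matrices of $r$ distinct atoms of $S$ have eigenvalues bounded away from zero. Indeed, along a subsequence each difference of indices is constant or divergent. The limiting matrix is then block diagonal, and its blocks are Gram matrices of distinct exponentials on $[-1,1]$. For all but $o(k^r)$ tuples the Gram matrix is $I+o(1)$.

Hence $\mathbb P(B_{t_1}\cap\dots\cap B_{t_r})$ is always $O(k^{-r})$, and it equals $(1+o(1))(v/k)^r$ for all but $o(k^r)$ tuples.

Now project $\alpha$ onto the span of the $r$ vectors $(K_{t_i-t})_{t\in S}$. The projection is a combination of them with coefficients $O(\max_i|p_{t_i}|)$, and the remaining part of $\alpha$ is independent of the $p_{t_i}$. Each of these vectors has $\ell_1$ norm $O(\log k)$, so the seminorm $\sqrt Y$ takes the value $O(k^{-1/2}\log k)$ on it. Thus, for bounded Lipschitz $f\ge0$,
$$\mathbb E\big[f(\sqrt Y)\mid B_{t_1}\cap\dots\cap B_{t_r}\big]=\mathbb Ef(\sqrt Y)+o(1).$$
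The Bonferroni inequalities give
$$\mathbb E\big[f(\sqrt Y)\mathbf 1_{\Xi>v}\big]=e^{-v}\,\mathbb Ef(\sqrt Y)+o(1),$$
which proves the claim. Since $Y$ is tight, $\mathbb P(\Xi>Y/\rho)=\mathbb Ee^{-Y/\rho}+o(1)$. Jensen's inequality and (3.10) prove the first assertion.

If $\alpha$ is an $\ell_1$ minimizer, there is a dual certificate $f(j)=\langle q,\phi_j\rangle$ with $|f|\le1$ on the integers and $f(t)=\alpha_t/|\alpha_t|$ on $S$. As a function of a real variable, $f$ has frequencies in $[-\theta,\theta]$. Bernstein's inequality $\|f'\|_\infty\le\theta\|f\|_\infty$ gives $\|f\|_\infty\le(1-\theta/2)^{-1}$. For $\theta\le\pi/4$ it follows that
$$|f(t+1)-f(t)|\le\frac\theta{1-\theta/2}<\sqrt2 .$$
So each of the $k-1$ independent, uniformly distributed phase differences must lie in a fixed half circle. ∎

### 3.4 Nonnegative clusters

Finally we give a deterministic setting in which (2.1) does hold. Nonnegativity refers to the atoms $\phi_j$ as normalized above.

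**Theorem 3.11.** *There is an absolute constant $C_0$ with the following property. Let $k\ge3$ and $\rho\ge4k$, and let $x=D\alpha$ be clustered with $\alpha\ge0$. Then for every input $z$,*
$$\|z-\mathcal P_{\Gamma_1}z\|_2\le(C_0\rho)^{k-1}\|z-x\|_2 .$$

*Proof.* Write $e=z-x$, and assume that $\alpha$ is supported in $S=[0,k-1]$. If $\|e\|_2\ge\|\alpha\|_1/(4\rho^2)$, then $\|z\|_2\le(4\rho^2+1)\|e\|_2$ and we are done. Assume otherwise.

*Identification.* For $0\le h<2k$ and $h<h'\le d/2$,
$$K_h-|K_{h'}|\ge\frac1{2\rho^2}.$$
For $h'\ge\rho$ this holds because $K_h\ge2/\pi$ and $|K_{h'}|\le\frac12$. For $h'\le\rho$ it follows from monotonicity and
$$K_h-K_{h+1}=\frac2n\sum_\xi\sin\frac{\theta\xi}2\,\sin\big((h+\tfrac12)\theta\xi\big)\ge\frac2{n\rho^2}\sum_\xi\xi^2\ge\frac1{2\rho^2}.$$
Consequently, an index $i\in[0,2k-1]$ has larger correlation with $z$ than any index that is farther than $i$ from each $t\in S$.

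For $i\in S$ this covers every index outside $[-i,2k-2-i]$, an interval with $2k-1$ elements. Hence $S\subseteq T_1$. Using all $i\in[0,2k-1]$ shows that $T_1\subseteq[-2k+1,3k-2]$.

*Least squares.* We use decimation, as in [BGY21]. Let $L=\lfloor n/(2k)\rfloor$ and $\zeta_j=e^{2\pi ijL/d}$. For $j,j'\in T_1$ we have $|\zeta_j-\zeta_{j'}|\ge|j-j'|/(k\rho)$.

Let $v=D_{T_1}\nu$. For each $0\le a<L$, the $2k$ samples $\sqrt n\,v_{a+lL}$, $0\le l<2k$, determine $\nu$ up to known phases through a Vandermonde system with nodes $\zeta_j$. The rows of its inverse have $\ell_1$ norm at most
$$\prod_{j'\ne j}\frac2{|\zeta_j-\zeta_{j'}|}\le\frac{(2k\rho)^{2k-1}}{k!\,(k-1)!}.$$
For some $a$, these samples have squared norm at most $(n/L)\|v\|_2^2\le4k\|v\|_2^2$. Taking $v=\mathcal P_{T_1}e$ yields
$$\|\beta-\alpha\|_\infty\le\Delta:=(C\rho)^{2k-1}\|e\|_2 .$$

*Pruning.* If $t\in S\setminus\Gamma_1$, then some index outside $S$ was kept, so $\alpha_t\le2\Delta$. Interpolate the function $y\mapsto e^{iy\theta\xi}$ at the $k$ points of $\Gamma_1$. The remainder formula gives
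$$\|\phi_t-\mathcal P_{\Gamma_1}\phi_t\|_2\le\frac{(3k\theta)^k}{k!}\le(C/\rho)^k .$$
Hence $\|z-\mathcal P_{\Gamma_1}z\|_2\le\|e\|_2+2k\Delta(C/\rho)^k$, as required. ∎

**Remark 3.12.** No stopping rule lowers the exponent of $\rho$ below $k-2$. Fix $k\geq3$ and a large $M$, and let $n,\rho\to\infty$. Take
$$\alpha=(1,M,\dots,M,M^2),\qquad e=-\sum_j(-1)^j\binom{2k-2}j\phi_j .$$
Then $\|e\|_2\le\theta^{2k-2}$, and $z=x+e$ is supported on $[1,2k-2]$. Lemma 3.5 gives $T_1=[-1,2k-2]$, so $\Gamma_1=[1,k]$. The discarded part has centroid $k+k/(2k-3)$. Its support is therefore selected again, and $\Gamma_\ell=[1,k]$ for all $\ell$. The proof of (3.5), applied to $k+1$ consecutive atoms, shows that $\|x-\mathcal P_{\Gamma_\ell}x\|_2\ge c_k\theta^k$.

## 4 Conclusion

CoSaMP is not an approximate projection for clustered signals in the overcomplete DFT. It fails on open sets of noiseless signals, and these failures prevent SSCoSaMP from converging. Its success is instead a property of the coefficients. It holds for nonnegative clusters narrower than the resolution limit, and with nonvanishing probability for long random clusters.

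In highly redundant dictionaries, the sign between the two discarded tails decides whether a missed cluster is recovered. Theorem 3.9 thus suggests choosing an even sparsity level slightly above the cluster length.

Several questions remain. The parity law is an iterated limit for complex coefficients, and we have not quantified how large $n$ and $\rho$ must be in terms of $k$. For even $k=s$, and at fixed redundancy, we have only lower bounds on the success probability. All our results concern exact least squares, as in [NT09], and a regularized update may behave differently.
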